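# How much margin survives random projection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2012) gave a number of random projections that suffices to preserve the normalised margin of a dataset. We determine how many are needed. To retain margin θ on m points with margin γ, for fixed 0 < θ < γ < 1, the threshold dimension is (1+o(1)) ln m/I, where I is an explicit function of γ and θ. A Gaussian projection succeeds above this threshold. Below it, every map chosen independently of the data fails, even a nonlinear map followed by retraining. We also improve the finite-sample bounds for binary and multiclass problems, and give matching lower bounds in the binary case.

## 1. Introduction

Large-margin classifiers are often trained on randomly projected data, so it matters how much margin the projection costs. Following Arriaga & Vempala (2006) and Balcan et al. (2006), Shi et al. (2012, Theorem 6) showed that a Gaussian projection to

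$$n>\frac{12}{3\epsilon^2-2\epsilon^3}\ln\frac{6m}{\delta}\tag{1}$$

dimensions leaves $m$ points of normalised margin $\gamma$ with margin $\gamma-2\epsilon/(1-\epsilon)$, with probability at least $1-\delta$. They expected that tighter bounds would follow from treating points near the boundary differently from the rest.

Our main contribution replaces (1) by the exact asymptotic trade-off between dimension and retained margin, and shows that no data-independent map improves on it. For finite samples we give a condition that weighs each point by its own margin. Its worst case is optimal up to a constant factor, and the method also gives a multiclass bound that does not depend on the number of classes.

## 2. Motivation and Definitions

Normalised margins are unaffected by rescaling points, so we take all data to have unit length.

**Definition 1 (Normalised margin)** *A dataset $\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^d\times\{\pm1\}$ has margin $\gamma$ if some unit vector $u$ satisfies $y_i\langle u,x_i\rangle\ge\gamma$ for all $i$.*

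**Definition 2 (Normalised multiclass margin)** *A dataset with labels in $\{1,\dots,L\}$ has margin $\gamma$ if some unit vectors $u_1,\dots,u_L$ satisfy $\langle u_{y_i},x_i\rangle-\langle u_y,x_i\rangle\ge\gamma$ for all $i$ and all $y\ne y_i$.*

**Definition 3 (Oblivious map)** *An oblivious map is a jointly measurable random map $\phi$ from the unit sphere of $\mathbb R^d$ to $\mathbb R^n$. Its law may depend on the numerical parameters but not on the dataset. It retains margin $\theta$ if the labelled points $\phi(x_i)/\|\phi(x_i)\|$ have margin $\theta$, where $0/0=0$.*

A *Gaussian projection* is a matrix $R\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/n)$ entries. More generally, $R$ is a *sub-Gaussian projection* if the rows of $\sqrt nR$ are independent and isotropic with bounded sub-Gaussian norm. The positive constants $c,C$ may change from line to line. They are absolute, except that in statements about sub-Gaussian projections they depend on that bound.

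### 2.1. Known bounds

To retain margin $(1-\epsilon)\gamma$, bound (1) asks for order $\ln(m/\delta)/(\epsilon\gamma)^2$ dimensions. Kabán (2015) sharpened the underlying inner product bounds, and Paul et al. (2014) gave bounds in terms of the rank of the data. Bangachev et al. (2026) preserve the margins of many labellings at once in dimension $O(\epsilon^{-4}\gamma^{-2}\ln m)$. One can also apply the theorem of Gordon (1988) to the convex hull of the data, as Bandeira et al. (2014) do for separability. With the width estimate of Bellec (2019), that route gives a leading term of order $\ln(2+m\gamma^2)/(\epsilon\gamma)^2$. The optimal embeddings of Jain (2026) are chosen after seeing the points, so they are not oblivious.

Lower bounds for preserving distances (Jayram & Woodruff, 2013; Larsen & Nelson, 2017; Alon & Klartag, 2017) do not settle our question, because a map can retain margin while destroying distances. Hatami et al. (2023), Chornomaz et al. (2025) and Bindua et al. (2026) prove lower bounds for a single map that must serve all large-margin labellings, the first two by Borsuk–Ulam arguments. An oblivious map has an easier task, since it need only serve each dataset with high probability.

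## 3. Margin Loss and Preservation

For $0<\theta<\gamma<1$, put $s=\gamma/\sqrt{1-\gamma^2}$ and $t=\theta/\sqrt{1-\theta^2}$. We use the same correspondence for $s_1,\gamma_1$ and for $t_1,\theta_1$. Define

$$I(s,t)=\min_{a>0}\Big\{\frac{(s-ta)^2}{2}+\frac{a^2-1}{2}-\ln a\Big\}=\frac{s(s-t\rho)}2-\ln\rho,\tag{2}$$

where the minimiser $\rho\in(1,s/t)$ is the positive root of $(1+t^2)\rho^2-st\rho-1=0$. The function $I$ is continuous and positive for $0<t<s$.

**Theorem 4 (Exact threshold)** *Fix $0<\theta<\gamma<1$ and $\kappa\in(0,1)$, and let $m\to\infty$.*

*(a) If $n\ge(1+\kappa)\ln m/I(s,t)$, a Gaussian projection retains margin $\theta$ with probability $1-o(1)$, uniformly over $d$ and over $m$-point binary datasets of margin $\gamma$.*

*(b) If $n\le(1-\kappa)\ln m/I(s,t)$ and $d$ is large enough in terms of $m$, then for every oblivious map there is such a dataset on which it retains margin $\theta$ with probability $o(1)$.*

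This is our main result. The table compares the coefficients of $\ln m$ given by the two formulas.

| $\gamma$ | $\theta$ | Bound (1) | Theorem 4 |
|---|---|---|---|
| 0.1 | 0.05 | 6835 | 787 |
| 0.5 | 0.25 | 350 | 20.3 |
| 0.9 | 0.5 | 162 | 1.07 |

Most of the work is in part (b), which is proved in Section 5.

**Proof of Theorem 4(a).** Choose $s_0\in(t,s)$ with $(1+\kappa)I(s_0,t)>I(s,t)$. Let $u$ attain margin $\gamma$, and use $b=\sqrt nRu$ as the classifier. With probability $1-o(1)$ we have $s\|b\|\ge s_0\sqrt n$.

Apart from the trivial case $y_ix_i=u$, the vector $y_iRx_i$ is a positive multiple of $s'b+g$, where $s'\ge s$ and $g\sim\mathcal N(0,I_n)$ is independent of $b$. Let $\xi$ be the component of $g$ along $b$, and $\chi$ the length of the remainder. These are independent, and $\chi^2$ is chi-square with $n-1$ degrees of freedom. On the event above, point $i$ has margin below $\theta$ only if $t\chi-\xi>s_0\sqrt n$.

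Let $\rho$ be the minimiser for $I(s_0,t)$, and put $\beta=s_0-t\rho>0$. Then $1-\beta t/\rho=\rho^{-2}$. Using $2\sqrt n\chi\le\chi^2/\rho+\rho n$,

$$\Pr(t\chi-\xi>s_0\sqrt n)\le\mathbb E\,e^{\beta\sqrt n(t\chi-\xi-s_0\sqrt n)}\le\rho^{n-1}e^{n(\beta t\rho/2+\beta^2/2-\beta s_0)}\le e^{-nI(s_0,t)}.$$

The sum of this bound over the $m$ points tends to zero. ∎

For finite samples it pays to adjust the projected classifier. The next theorem describes what such an adjustment can achieve, with a separate tolerance for each point.

**Theorem 5 (Angle preservation)** *Let $R$ be a sub-Gaussian projection, $\epsilon,\delta\in(0,\frac12]$ and $n\ge C\epsilon^{-2}\ln(1/\delta)$. Given unit vectors $x_1,\dots,x_m$ and tolerances $\eta_i\ge0$, put $\Lambda=\sum_ie^{-cn\eta_i^2}$. Call a unit vector $u$ represented if some unit $v\in\mathbb R^n$ satisfies*

$$|\langle v,Rx_i\rangle-(1-\epsilon)\langle u,x_i\rangle|\le\eta_i\quad\text{for all }i.\tag{3}$$

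*(a) If $\Lambda\le c\epsilon n$, each fixed $u$ is represented with probability at least $1-\delta$.*

*(b) If $\Lambda\le c\epsilon^2n$, then with probability at least $1-\delta$ every $u$ is represented.*

A union bound for the unadjusted classifier would need $\Lambda$ to be of order $\delta$, whereas (a) allows order $\epsilon n$. We prove the theorem in Section 4, and first draw its consequences. Write

$$n_0=\frac{\ln(1+m\epsilon\gamma^2)}{\epsilon^2\gamma^2}+\frac{\ln(m/\delta)}{\epsilon^2}.\tag{4}$$

**Theorem 6 (Binary preservation)** *Let $\epsilon,\delta\in(0,\frac12]$. Suppose $\gamma_i=y_i\langle u,x_i\rangle\ge\gamma>0$ for a unit vector $u$, and put $\theta=(1-\epsilon)\gamma$. A sub-Gaussian projection retains margin $\theta$ with probability at least $1-\delta$ provided that*

$$n\ge C\epsilon^{-2}\ln(m/\delta)\quad\text{and}\quad\sum_{i=1}^me^{-cn(\gamma_i-\theta)^2}\le c\epsilon n.$$

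*In particular, $n\ge Cn_0$ suffices.*

**Proof of Theorem 6.** Apply Theorem 5(a) with $\epsilon/4$, $\delta/2$ and $\eta_i=(\gamma_i-\theta)/2$. This gives a unit $v$ with

$$y_i\langle v,Rx_i\rangle\ge(1-\epsilon/4)\gamma_i-(\gamma_i-\theta)/2\ge(1-3\epsilon/4)\gamma.$$

By Lemma 9 below, applied to single points, all $\|Rx_i\|$ are at most $1+\epsilon/4$ with probability at least $1-\delta/2$. Dividing by these norms leaves margin at least $\theta$.

For the last claim, put $M=m\epsilon\gamma^2$ and $x=cn\epsilon^2\gamma^2$. Since $\gamma_i-\theta\ge\epsilon\gamma$, it is enough that $Me^{-x}\le x$. This holds once $x\ge\ln(1+M)$, because $M/(1+M)\le\ln(1+M)$. ∎

**Theorem 7 (Multiclass preservation)** *Let $R$ be a sub-Gaussian projection, $\gamma\in(0,1]$ and $\epsilon,\delta\in(0,\frac12]$.*

*(a) If $n\ge C(n_0+\epsilon^{-2}\ln L)$, then $R$ retains margin $(1-\epsilon)\gamma$ on a given $L$-class dataset of margin $\gamma$ with probability at least $1-\delta$.*

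*(b) If $n\ge C\big(\ln(1+m\gamma^2)/(\epsilon\gamma)^2+\ln(m/\delta)/\epsilon^2\big)$, then with probability at least $1-\delta$ it does so simultaneously for all labellings of $m$ given points that have margin $\gamma$, whatever the number of classes.*

**Proof of Theorem 7.** Use Theorem 5 with $\epsilon/4$ and $\eta_i=\epsilon\gamma/4$. For (a), apply its first part to each $u_y$ with failure probability $\delta/(2L)$. For (b), apply its second part with failure probability $\delta/2$, checking the hypothesis as above with $M=m\gamma^2$. In both cases we obtain unit vectors $v_y$ with $\langle v_{y_i}-v_y,Rx_i\rangle\ge(1-3\epsilon/4)\gamma$ for $y\neq y_i$. Normalise as before. ∎

The bound (4) has the right dependence on all four parameters, as we also show in Section 5.

**Theorem 8 (Optimality)** *Let $m\ge2$, $0<\gamma\le\frac13$, $0<\epsilon\le\frac12$ and $0<\delta\le\delta_0$, where $\delta_0<\frac14$ is an absolute constant. Let $d$ be large enough in terms of these parameters. Suppose an oblivious map retains margin $(1-\epsilon)\gamma$ with probability at least $1-\delta$ on each $m$-point binary dataset of margin $\gamma$. Then $n\ge cn_0$ in either of the following cases:*

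*(a) $m\ge C\epsilon^{-4}\gamma^{-2}$, and the map is arbitrary;*

*(b) $m$ is arbitrary, and the map is a Gaussian projection.*

## 4. Angle Preservation

The proof of Theorem 5 rests on two lemmas. For a bounded set $T$ and a standard Gaussian vector $g$, write $\omega(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$.

**Lemma 9 (Matrix deviation; Liaw et al., 2017)** *For a sub-Gaussian projection $R$ and $\lambda\ge0$, with probability at least $1-2e^{-\lambda^2}$,*

$$\sup_{x\in T}\big|\|Rx\|-\|x\|\big|\le\frac{C}{\sqrt n}\Big(\omega(T)+\lambda\sup_{x\in T}\|x\|\Big).$$

**Lemma 10 (Distance to slabs)** *Let $g$ be standard Gaussian in a subspace $W$. Let $B=\{q\in W:|\langle q,x_i\rangle|\le\tau_i\ \forall i\}$, where $\|x_i\|\le1$ and $\tau_i\ge0$. Then $\mathbb E\operatorname{dist}(g,B)\le4\big(\sum_ie^{-\tau_i^2/2}\big)^{1/2}$.*

Estimates like Lemma 10 come from partial colouring (Lovett & Meka, 2015; Rothvoss, 2017). Alon & Klartag (2017) use the same tools for inner products, and Theorem 5(b) is a version of their bipartite theorem with controlled norms. Like Bangachev et al. (2026), we find the new classifier by convex duality. The gain in part (a) comes from needing only accuracy $\sqrt\epsilon$ orthogonally to $u$, an idea familiar from sketched least squares (Sarlós, 2006).

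**Proof of Theorem 5.** We first obtain (3) with $\|v\|\le1$. For (a), put $r=\sqrt\epsilon$ and let $W$ be spanned by the components of the $x_i$ orthogonal to $u$. For (b), put $r=\epsilon$ and let $W$ be spanned by the $x_i$. Write $\Pi$ for the orthogonal projection onto $W$.

The set $B=\{q\in W:|\langle q,x_i\rangle|\le\eta_i\ \forall i\}$ is compact, convex and symmetric. Let $h$ be its support function, and let $T$ be the unit ball of the norm $N(w)=\|w\|+h(w)/r$ on $W$. For $g,w\in W$ and $\tau>0$,

$$\langle g,w\rangle\le\operatorname{dist}(g,\tau B)\|w\|+\tau h(w).$$

Take $\tau=c_1\sqrt n$ for a small constant $c_1$, and take $c\le c_1^2/16$. Lemma 10 gives $\omega(T)\le4\sqrt\Lambda+\tau r\le2c_1r\sqrt n$. By Lemma 9, with probability at least $1-\delta$,

$$\big|\|Rx\|-\|x\|\big|\le r/8\quad\text{for all }x\in T.\tag{5}$$

In case (a) we may require, with the same probability, that (5) also holds on $u+T$ and that $\big|\|Ru\|-1\big|\le\epsilon/4$.

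*Case (b).* By (5), $\|Rw\|\ge\|w\|-\epsilon N(w)$ on $W$. Hence for every unit $u$ and every $w\in W$,

$$(1-\epsilon)\langle u,w\rangle\le\|Rw\|+h(w).$$

The right side is the support function of $\{\Pi R^\top v:\|v\|\le1\}+B$. So $(1-\epsilon)\Pi u$ belongs to this set, which gives (3).

*Case (a).* Put $b=Ru$, and let $P$ be the projection onto $b^\perp$. For $w\in T$, the vectors $u\pm w$ have the same length, which is at most $\sqrt2$. Polarisation and (5) therefore give

$$|\langle b,Rw\rangle|\le rN(w)/4\quad\text{for all }w\in W.$$

Since $\|b\|\ge7/8$, we have

$$\|PRw\|\ge\|Rw\|-|\langle b,Rw\rangle|/\|b\|\ge\|w\|-N(w)/2,$$

and so $N(w)\le2\|PRw\|+2h(w)/r$. Put $v_0=(1-\epsilon)b/\|b\|^2$. As $\|b\|^2\ge1-\epsilon$,

$$\langle v_0,Rw\rangle\le rN(w)/4\le r\|PRw\|+h(w).$$

Comparing support functions again gives $\Pi R^\top v_0=\Pi R^\top e+q$ with $e\perp b$, $\|e\|\le r$ and $q\in B$. The vector $v=v_0-e$ satisfies $\langle v,Ru\rangle=1-\epsilon$ and $\Pi R^\top v=q$, so (3) holds. Moreover $\|v\|^2\le(1-\epsilon)+\epsilon=1$, and $\|v\|\ge(1-\epsilon)/\|b\|\ge1/3$.

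*Unit length.* Append an independent $\mathcal N(0,I_n/n)$ column to $R$, and apply case (a) to the new coordinate vector. With probability at least $1-\delta$, there is a $v'$ with $\|v'\|\ge1/3$ and $|\langle v',Rx_i\rangle|\le\eta_i$ for all $i$. For any $v$ found above, one of $v\pm3v'$ has length at least one. Hence $v+\sigma v'$ is a unit vector for some $|\sigma|\le3$, and it satisfies (3) with tolerances $4\eta_i$. Running the whole argument with $\eta_i/4$ and $\delta/2$ completes the proof. ∎

It remains to prove the second lemma.

**Proof of Lemma 10.** Put $\sigma=\sum_ie^{-\tau_i^2/2}$. At most $\sqrt e\,\sigma$ indices have $\tau_i<1$. Let $W'$ be the subspace of $W$ orthogonal to the corresponding $x_i$, and let $g'$ be the projection of $g$ onto $W'$. Then $\mathbb E\|g-g'\|\le2\sqrt\sigma$.

By the inequality of Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus

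$$\Pr(g'\in B)\ge\prod_{\tau_i\ge1}(1-e^{-\tau_i^2/2})\ge e^{-2\sigma}.$$

The function $f=\operatorname{dist}(g',B)$ is 1-Lipschitz in $g'$, so Gaussian concentration gives $\Pr(f=0)\le e^{-(\mathbb Ef)^2/2}$. Hence $\mathbb Ef\le2\sqrt\sigma$. ∎

## 5. Limits of Preservation

Both lower bounds for general maps use the same random dataset. Fix $s_1>s$. Draw $U,G_1,\dots,G_m\sim\mathcal N(0,I_d)$ and uniform signs $y_i$, all independently, and set

$$X_i=s_1U+G_i,\qquad x_i=y_iX_i/\|X_i\|.$$

As $d\to\infty$, the cosine between $U$ and $X_i$ tends to $\gamma_1>\gamma$ in probability. So the dataset has margin $\gamma$ with probability tending to one. Given $U=u$, the $X_i$ are independent with law $P_u=\mathcal N(s_1u,I_d)$.

Fix a realisation of $\phi$. Let $\hat\phi(x)$ be $\phi(x/\|x\|)$ normalised as in Definition 3, and put

$$z(x)=\tfrac12\big(\hat\phi(x)-\hat\phi(-x)\big).$$

This is an odd map into the unit ball of $\mathbb R^n$. All estimates below are uniform in $\phi$, so they survive averaging over $\phi$.

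**Lemma 11 (Reweighting)** *Suppose a function $w\ge0$ satisfies $\theta\,\mathbb E_{P_u}w-\|\mathbb E_{P_u}wz\|\ge\beta>0$. Given $U=u$, the probability that $\phi$ retains margin $\theta$ is at most $4\,\mathbb E_{P_u}w^2/(m\beta^2)$.*

**Proof of Lemma 11.** Put $\bar w=\frac1m\sum_iw(X_i)$ and $\bar Z=\frac1m\sum_iw(X_i)y_i\hat\phi(x_i)$. Their means are $\mathbb E_{P_u}w$ and $\mathbb E_{P_u}wz$, and each has mean squared deviation at most $\mathbb E_{P_u}w^2/m$. Retaining margin $\theta$ implies $\|\bar Z\|\ge\theta\bar w$, and hence $|\bar w-\mathbb E\bar w|+\|\bar Z-\mathbb E\bar Z\|\ge\beta$. Apply Markov's inequality to the square of the left side. ∎

The task is therefore to find a distribution close to $P_U$ under which $z$ has a short mean.

### 5.1. The exact threshold

For a linear map one would alter $P_U$ along the $n$ directions that the map sees. A nonlinear map has no such subspace. We obtain a local substitute from the partition theorem behind the waist inequality of Gromov (2003), as stated by Akopyan & Karasev (2018, Theorem 2.1). See also Klartag (2017).

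**Lemma 12 (Convex partition)** *Let $1\le n\le d$. Let $f$ be a Hausdorff-continuous map to $\mathbb R^n$, defined on the convex bodies with nonempty interior inside a ball of $\mathbb R^d$. For every $\zeta>0$, the ball has a finite partition, up to null sets, into convex bodies on which $f$ takes a common value, each lying within distance $\zeta$ of an $n$-dimensional affine subspace.*

We also use the Poincaré inequality of Brascamp & Lieb (1976). If $\mu_K$ is the standard Gaussian conditioned on a convex body $K$, then smooth functions $f$ satisfy

$$\operatorname{Var}_{\mu_K}f\le\mathbb E_{\mu_K}\|\nabla f\|^2.\tag{6}$$

**Proof of Theorem 4(b).** Choose $s_1>s$ and $t_1\in(0,t)$ with $I_*:=I(s_1,t_1)\le(1+\kappa)I(s,t)$, and choose $\theta_2\in(\theta_1,\theta)$. By padding $\phi$ with zeros we may assume $n=\lfloor(1-\kappa)\ln m/I(s,t)\rfloor$. Then $n\to\infty$ and $e^{nI_*}\le m^{1-\kappa^2}$. Take $d>n$ so large that the random dataset has margin $\gamma$ with probability at least $1/2$. All asymptotic notation below is uniform in $d$ and $\phi$.

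*Step 1: the partition.* For $\lambda\in[0,1]$ let

$$\psi(\lambda)=\min_{a>0}\Big\{\frac{\lambda(s_1-t_1a)^2}2+\frac{a^2-1}2-\ln a\Big\}.$$

The unique minimiser $a(\lambda)$ is continuous in $\lambda$ and solves $a-1/a=\lambda t_1(s_1-t_1a)$. From this equation and the definition of $\psi$,

$$1\le a(\lambda)\le s_1/t_1,\qquad a(\lambda)-1\le\lambda s_1t_1,\qquad\psi(\lambda)\le\min\{I_*,\lambda s_1^2/2\}.\tag{7}$$

Take a centred ball of Gaussian measure at least $1/2$. For a convex body $K$ inside it, let $\bar u$ and $\Sigma$ be the mean and covariance of $\mu_K$. By (6), $\Sigma\preceq I_d$, so we can define the matrix $A=a(\Sigma)$. For $u\in K$ put

$$Q_u=\mathcal N\big(s_1\bar u+t_1A(u-\bar u),\,A^2\big),\qquad F(u)=\mathbb E_{Q_u}z.$$

The measure $\mu_K$ depends continuously on $K$ in total variation, so $\bar u$ and $A$ are continuous in $K$. Nondegenerate Gaussians depend continuously on their parameters in total variation, and $z$ is bounded. Hence $K\mapsto\mathbb E_{\mu_K}F$ is continuous.

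Apply Lemma 12 to this map with $\zeta=1$, and call the common value $p$. From now on, $Q_u$ and $F(u)$ refer to the piece containing $u$.

*Step 2: the means are close to $p$.* Fix a piece $K$. Write $\tilde z(x)=z(s_1\bar u+Ax)$ and $\Psi(x)=\mathbb E\tilde z(x+G)$, with $G$ standard Gaussian. Then $F(u)=\Psi(t_1(u-\bar u))$, and the Jacobian of $\Psi$ is $\nabla\Psi(x)=\mathbb E[\tilde z(x+G)G^\top]$.

The constant function and the coordinates of $G$ are orthonormal, so Bessel's inequality gives $\|\nabla\Psi\|_{\rm HS}^2\le1-\|\Psi\|^2$. Applying (6) to each coordinate of $F$,

$$\mathbb E_{\mu_K}\|F-p\|^2\le t_1^2\big(1-\mathbb E_{\mu_K}\|F\|^2\big)\le t_1^2\big(1-\mathbb E_{\mu_K}\|F-p\|^2\big).$$

Therefore

$$\mathbb E_{\mu_K}\|F-p\|^2\le t_1^2/(1+t_1^2)=\theta_1^2.\tag{8}$$

*Step 3: the cost of changing measure.* Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Since $K$ lies within distance one of an $n$-dimensional affine subspace, $\sum_{j>n}\lambda_j\le1$ and $\operatorname{tr}\Sigma\le n+1$. Put $D=s_1I_d-t_1A$, which has operator norm at most $s_1$ by (7). Then

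$$\mathrm{KL}(Q_u\|P_u)=\tfrac12\|D(u-\bar u)\|^2+H,\qquad H=\sum_j\Big(\frac{a(\lambda_j)^2-1}2-\ln a(\lambda_j)\Big)\ge0.$$

Under $\mu_K$, this divergence has mean $\sum_j\psi(\lambda_j)\le nI_*+s_1^2/2$ by (7). Its variance is at most $s_1^4(n+1)$ by (6).

Let $E$ be the set of points $u$, over all pieces, such that

$$\|F(u)-p\|\le\theta_2\quad\text{and}\quad\mathrm{KL}(Q_u\|P_u)\le nI_*+n^{3/4}.$$

By (8) and the inequalities of Markov and Chebyshev, $E$ has Gaussian measure at least $\frac12(1-\theta_1^2/\theta_2^2)-o(1)$. This is bounded away from zero. By Gaussian concentration, with probability $1-o(1)$ each of $U$ and $-U$ is within distance $n^{1/4}$ of a point of $E$.

*Step 4: the weights.* Let $u\in E$ and $\|u'-u\|\le n^{1/4}$. The mean of $Q_u$ minus that of $P_{u'}$ is $\Delta=s_1(u-u')-D(u-\bar u)$. The definition of $E$ gives $\|D(u-\bar u)\|=O(\sqrt n)$.

Under $Q_u$, the log-likelihood ratio $\ell=\ln(dQ_u/dP_{u'})$ is distributed as

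$$\tfrac12\|\Delta+AG\|^2-\tfrac12\|G\|^2-\ln\det A.$$

Its mean is $\frac12\|\Delta\|^2+H\le nI_*+O(n^{3/4})$. Its variance is $\|A\Delta\|^2+\frac12\|A^2-I_d\|_{\rm HS}^2$, which is $O(n)$ by (7) and the bound on $\operatorname{tr}\Sigma$. So $\ell\le nI_*+n^{4/5}$ with $Q_u$-probability $1-o(1)$. The weight $w=e^\ell\,\mathbf 1\{\ell\le nI_*+n^{4/5}\}$ therefore satisfies, under $P_{u'}$,

$$\mathbb Ew=1-o(1),\qquad\|\mathbb Ewz-p\|\le\theta_2+o(1),\qquad\mathbb Ew^2\le e^{nI_*+n^{4/5}}=o(m).$$

Let $w_+$ and $w_-$ be such weights for $u'=U$ and $u'=-U$, and put $w_*(x)=\frac12(w_+(x)+w_-(-x))$. Because $z$ is odd, the two copies of $p$ cancel. Under $P_U$,

$$\mathbb Ew_*=1-o(1),\qquad\|\mathbb Ew_*z\|\le\theta_2+o(1),\qquad\mathbb Ew_*^2=o(m).$$

By Lemma 11, margin $\theta$ is retained with probability $o(1)$. Conditioning on the dataset having margin $\gamma$ at most doubles this probability. After averaging over $\phi$, some fixed dataset of margin $\gamma$ obeys the same bound. ∎

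### 5.2. Finite samples

Small failure probabilities call for an estimate of how often $\mathbb E_{P_U}z$ is itself short. Here the relevant subspace comes from the topological lemma behind the centre transversal theorem (Živaljević & Vrećica, 1990; Dol'nikov, 1993).

**Lemma 13 (Common zero)** *Let $1\le n<d$. Let $\sigma_1,\dots,\sigma_n$ be continuous maps from the Grassmannian of $n$-dimensional subspaces $V\subset\mathbb R^d$ to $\mathbb R^d$, with $\sigma_j(V)\perp V$. Then they have a common zero.*

**Lemma 14 (Short mean)** *Let $n<d$ and $\gamma_1^3\le\theta_1<\theta_2<\gamma_1<1$, and put $\lambda=t_1/s_1$. For every odd measurable map $z$ from $\mathbb R^d$ to the unit ball of $\mathbb R^n$,*

$$\Pr\big(\|\mathbb E_{P_U}z\|\le\theta_2\big)\ge\big(1-\theta_1^2/\theta_2^2\big)^2\big(1-(1-\lambda^2)^2\big)^{n/2}.$$

**Proof of Lemma 14.** For an $n$-dimensional subspace $V$, let $T_V$ act as $t_1$ on $V$ and as $s_1$ on $V^\perp$. Put $S_V=(I_d+T_V^2)^{1/2}$. With $G$ standard Gaussian and independent of $U$, the vector $Y=S_V^{-1}(T_VU+G)$ is standard Gaussian.

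Let $\sigma_j(V)$ be the projection of $\mathbb E[z_j(S_VY)Y]$ onto $V^\perp$. Writing this expectation as an integral against the density of $S_VY$ shows that $\sigma_j$ is continuous. By Lemma 13, we can fix $V$ at which all $\sigma_j$ vanish.

In an orthonormal basis adapted to $V$, the pairs $(Y_k,U_k)$ are independent. Their correlation is $\theta_1$ in $V$ and $\gamma_1$ in $V^\perp$. Expand $z(S_VY)$ in Hermite polynomials of $Y$. Conditioning on $U$ multiplies each coefficient by the corresponding product of correlations.

Even degrees vanish because $z$ is odd. The degree-one terms involve only coordinates in $V$, by the choice of $V$. All other terms are multiplied by at most $\gamma_1^3\le\theta_1$. With $f(x)=\mathbb Ez(x+G)$, Parseval's identity gives $\mathbb E\|f(T_VU)\|^2\le\theta_1^2$.

Let $\nu'$ and $\nu$ be the laws of $T_VU$ and $s_1U$, and let $B=\{\|f\|\le\theta_2\}$. Markov's inequality gives $\nu'(B)\ge1-\theta_1^2/\theta_2^2$. By Cauchy–Schwarz,

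$$\nu'(B)^2\le\nu(B)\int(d\nu'/d\nu)^2d\nu=\nu(B)\big(\lambda^2(2-\lambda^2)\big)^{-n/2}.$$

Since $\mathbb E_{P_U}z=f(s_1U)$, this proves the claim. ∎

**Proof of Theorem 8(a).** Take $d\ge n_0$ so large that the random dataset has margin $\gamma$ with probability at least $1-\delta$. We may assume $n<d$. The parameters are

$$\theta=(1-\epsilon)\gamma,\quad\gamma_1=(1+\tfrac\epsilon4)\gamma,\quad\theta_2=(1-\tfrac{5\epsilon}4)\gamma,\quad\theta_1=(1-\tfrac{3\epsilon}2)\gamma.$$

They satisfy $\gamma_1^3\le\gamma/4\le\theta_1$ and $s_1^2\le\min\{1/6,2\gamma^2\}$. Also $\lambda\ge1/5$ and $1-\lambda^2\le C\epsilon$. By Lemma 14, the closed set $E=\{u:\|\mathbb E_{P_u}z\|\le\theta_2\}$ has Gaussian measure at least

$$p_0=(\epsilon^2/16)\,e^{-C\epsilon^2n}.$$

By hypothesis, the map fails on the random dataset with probability at most $2\delta\le1/2$.

By Gaussian isoperimetry, with probability at least $0.9$ the point $U$ is within distance $r=\sqrt{2\ln(1/p_0)}+2$ of some $u\in E$. Apply Lemma 11 with $w=dP_u/dP_U$ and $\beta=\epsilon\gamma/4$. Since $\mathbb E_{P_U}w^2\le e^{s_1^2r^2}$,

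$$\frac12\le\frac1{10}+\frac{64\,e^{s_1^2r^2}}{m\epsilon^2\gamma^2}.$$

Now $s_1^2r^2\le\frac43\ln(1/\epsilon)+C\epsilon^2\gamma^2n+C$. Therefore

$$C\epsilon^2\gamma^2n\ge\ln(m\epsilon\gamma^2)-\tfrac73\ln(1/\epsilon)-C\ge\tfrac29\ln(m\epsilon\gamma^2),\tag{9}$$

where the last step uses the assumed lower bound on $m$.

If $U\in E$, Lemma 11 with $w=1$ shows that the map fails with probability at least $1/2$. Hence $p_0\le4\delta$, which gives

$$\ln(1/\delta)\le C\epsilon^2n+2\ln(1/\epsilon)+\ln64.$$

By (9), each of $\ln(m\epsilon\gamma^2)$, $\ln(1/\epsilon)$ and $\gamma^{-2}$ is at most $C\epsilon^2n$. Thus $\ln(m/\delta)\le C\epsilon^2n$. Together with (9), this gives $n\ge cn_0$. ∎

**Proof of Theorem 8(b).** Put $\theta=(1-\epsilon)\gamma$ and $k=\lfloor m/2\rfloor$. For orthonormal $e_0,\dots,e_k$, take the positively labelled points proportional to $se_0\pm e_i$, repeating one if $m$ is odd. For $n=1$ a single pair becomes inseparable with probability at least $1/2$, so assume $n\ge2$.

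Rescale $R$ to have $\mathcal N(0,1)$ entries. Write $b=Re_0$ and $Re_i=\xi_ib/\|b\|+g_i$ with $g_i\perp b$. Given $b$, the $\xi_i$ and $g_i$ are independent standard Gaussians in dimensions $1$ and $n-1$.

For a set $J$ of $j$ indices, let $\bar\xi$, $\beta$ and $\bar g$ be the averages over $J$ of $|\xi_i|$, $\|g_i\|$ and $\operatorname{sgn}(\xi_i)g_i$. For $\tau\in[0,1]$ and $i\in J$, give $R(se_0\pm e_i)$ the weight $(1\mp\tau\operatorname{sgn}\xi_i)/(2j)$. Put $\alpha=s\|b\|-\tau\bar\xi$.

The weighted sum of these vectors has squared norm $\alpha^2+\tau^2\|\bar g\|^2$. The weighted sum of their norms is at least $\sqrt{\alpha^2+\beta^2}$, by the triangle inequality in the plane. As $\theta\le1/3$, retaining margin $\theta$ forces

$$t^2\beta^2\le\alpha^2+\tfrac98\tau^2\|\bar g\|^2\quad\text{for all }J\text{ and }\tau.\tag{10}$$

With $j=1$ and $\tau=0$, this requires $\|g_i\|\le(s/t)\|b\|$ for every $i$, where $s/t\le1+C\epsilon$. We have $\|b\|\le\sqrt n$ with probability at least $1/2$. By the standard lower bound on chi-square tails, each $\|g_i\|$ independently exceeds $(s/t)\sqrt n$ with probability at least $ce^{-C\epsilon^2n}$. So $\delta\ge\frac14\min\{1,cke^{-C\epsilon^2n}\}$. For small $\delta_0$, this gives $\epsilon^2n\ge c\ln(m/\delta)$, and in particular $\epsilon^2n$ exceeds any prescribed constant.

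Now take $j=\min\{k,\lfloor1/(\epsilon\gamma^2)\rfloor\}$, and let $J$ index the $j$ largest $|\xi_i|$. Standard bounds on Gaussian order statistics give $\bar\xi^2\ge c\ln(1+k/j)$ with probability at least $1/2$. Since $\epsilon^2n$ is large, with probability at least $3/4$,

$$\|b\|\le(1+\epsilon)\sqrt n,\qquad\beta\ge(1-\epsilon/4)\sqrt n,\qquad\|\bar g\|^2\le2n/j.$$

As $\delta<1/4$, there is an outcome on which all these bounds hold together with (10).

Put $\tau_0=\frac t2\sqrt{\epsilon j}\le1$. For every $\tau\le\tau_0$, (10) gives $\alpha^2\ge(1-17\epsilon/16)t^2n\ge(1-\epsilon)^2t^2n$. Since $\alpha>0$ at $\tau=0$, continuity yields $\alpha\ge(1-\epsilon)t\sqrt n$ at $\tau=\tau_0$. Hence $\tau_0\bar\xi\le C\epsilon\gamma\sqrt n$. On the other hand,

$$\tau_0^2\bar\xi^2\ge c\epsilon\gamma^2j\ln(1+k/j)\ge c\ln(1+m\epsilon\gamma^2).$$

So $n$ is at least a constant multiple of each term of (4). ∎

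## 6. Conclusion

For fixed original and retained margins, Gaussian projection is asymptotically optimal among all oblivious maps, including its leading constant, and (2) gives that constant. For finite samples, adjusting the classifier gives the bound (4), a condition sensitive to the individual margins, and a multiclass guarantee that holds for any number of classes.

The lower bounds assume a large input dimension. When $m$ is below order $\epsilon^{-4}\gamma^{-2}$, we have shown (4) to be optimal only for Gaussian projections. We have not determined the exact threshold for three or more classes.
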